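# Tight Difference-based Estimates for Generalization-Aware Subgroup Discovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalization-aware measures score a pattern by the amount by which its mean target value exceeds that of its best generalization, multiplied by a size weight. Lemmerich, Becker and Puppe bounded these scores by comparing a pattern with one generalization at a time. We determine the smallest valid optimistic estimate that can be obtained from the target values and the selectors of the current pattern. For $d\ge1$ selectors and $N$ presorted instances it takes $O(dN)$ time, given the maximum mean that a levelwise search already maintains. For the size weight $k^a$, $a\in[0,1]$, and binary targets it has a closed form. The earlier estimates exceed it by a worst-case factor of $\Theta(N^{a(1-a)})$ for binary and $\Theta(N^a)$ for numeric targets. An extension, computable in $O(2^dN)$ time, also makes optimal use of the instances that no remaining selector can exclude. On constructed binary datasets with $m+1$ selectors, it reduces the number of evaluated patterns from at least $2^m-1$ to $m+1$ for every $a\in[0,1]$.

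## 1 Introduction

Subgroup discovery [7] searches a dataset for conjunctions of simple conditions under which a target variable is unusually high. Suppose that a shop looks for customers with large orders. The pattern `member=true` $\wedge$ `mobile=true` may have a high average order value, but it says nothing new if `member=true` has the same average. Generalization-aware measures [1,9] therefore reward a pattern only for its advantage over the best of its generalizations.

Exhaustive search with such measures depends on optimistic estimates, that is, on upper bounds for the quality of all specializations of a pattern. Lemmerich, Becker and Puppe [9] observed that if a selector removes few instances from a pattern, then it also removes few instances from each specialization, which limits the attainable advantage. Their estimates use one such difference at a time and are maximized separately from the estimates based on coverage. For numeric targets they reduce a difference to its size and its minimum. This leaves open how far the approach can be taken.

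In this paper we answer the question exactly. Our main result, Theorem 2, gives the highest quality that a specialization can have if the added selectors are arbitrary, or arbitrary except that they must cover a given set of instances. It holds for binary and numeric targets and for every non-negative size weight. Since the value is attained, no estimate based on the same information can be lower. For binary targets and the usual size weights, we also obtain the exact optimum for each number of added selectors. We then determine the worst-case gap to the earlier estimates up to constant factors and show that the new estimates can shorten the search exponentially.

Section 2 fixes the notation, and Section 3 reviews earlier work. The estimates are derived in Section 4 and computed in Section 5. Section 6 compares them analytically with the previous ones, and Section 7 concludes.

## 2 Background

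A dataset is a set $I$ of $N$ instances with target values $tc(i)\in\mathbb R$. The target is *binary* if all values are $1$ (positive) or $0$ (negative). A *selector* $x$ covers a set $sg(x)\subseteq I$, and the search space is given by a set $\Sigma$ of selectors. A *pattern* $P$ is a set of selectors and covers $sg(P)=\bigcap_{x\in P}sg(x)$, where $sg(\emptyset)=I$. If $H\subset S$, then $H$ is a *generalization* of $S$ and $S$ is a *specialization* of $H$. The symbol $\subset$ always denotes proper inclusion.

We write $i_P$, $p_P$ and $n_P$ for the numbers of covered instances, positives and negatives. The mean target value of a set $Z$ is $\mu(Z)$, and $\mu_P=\mu(sg(P))$. For binary targets this is the target share. Also, $(t)_+=\max(t,0)$. We study the measures

$$r(S)=w(i_S)\cdot\Big(\mu_S-\max_{H\subset S}\mu_H\Big)$$

with a size weight $w\ge0$. For $w(k)=k^a$, $a\in[0,1]$, we write $r^a$. These are the measures $r^a_{bin}$ and $r^a_{num}$ of [9]. A minimum support is expressed by setting $w(k)=0$ for small $k$. The empty pattern and patterns with empty cover receive quality $0$. Only positive qualities are of interest, so all estimates are taken to be non-negative.

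In the following, $P$ has a non-empty cover and $M_P=\max_{H\subseteq P}\mu_H$. For $H\subset P$, the *difference* is $\Delta_H=sg(H)\setminus sg(P)$. For a *direct* generalization $H=P\setminus\{x\}$ we use the index $x$ in place of $H$. Thus $\Delta_x$ consists of the instances that violate $x$ and no other selector of $P$. The sets $\Delta_x$ are disjoint, and

$$\Delta_x\subseteq sg(P'')\setminus sg(P')\qquad\text{if } P''\subset P'\subseteq P \text{ and } x\in P'\setminus P''. \tag{1}$$

For binary targets, $n_\Delta$ is the smallest number of negatives in any $\Delta_x$, with $n_\Delta=\infty$ for $P=\emptyset$.

Let $U\subseteq I$ be a set of *unavoidable* instances, which are covered by every selector that may still be added to $P$. The choice $U=\emptyset$ is always possible. A *$U$-extension* of $P$ is obtained by adding one or more new selectors with arbitrary covers containing $U$. The *tight estimate* is

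$$oe^*_U(P)=\max\big(\{0\}\cup\{r(S): S\text{ is a $U$-extension of }P\}\big),$$

and we abbreviate $oe^*=oe^*_\emptyset$. Enlarging $U$ can only lower it.

We call an estimate *$U$-local* if it is computed from the target values, the covers of the selectors of $P$ and the set $U$, and is valid on every dataset in which $U$ is unavoidable. For $U=\emptyset$ we say *local*. Each $U$-extension can be realized by appending binary attributes, which changes none of these inputs. Hence $oe^*_U$ is the smallest $U$-local estimate.

## 3 Related Work

Grosskreutz et al. [4] introduced tight estimates for measures that depend only on the cover of a pattern. For numeric targets, Webb [13] bounded the impact measure, and Lemmerich et al. [10] introduced estimation by ordering, which examines the $k$ highest covered values for each $k$. Boley et al. [3] extended tight estimation to dispersion-corrected measures. More recently, Siegl et al. [12] derived tight estimates for AUC-based scores. Their framework offers a generalization-aware variant, but the tight estimates concern the underlying scores. In all these works one optimizes over subsets of the current cover. In our setting, the behavior of a new selector outside the cover matters as well, since it determines the means of the new generalizations.

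Bayardo et al. [2] bounded the improvement in confidence of a rule, which corresponds to $a=0$, using the negatives excluded by a single condition and the unavoidable negatives in the cover. Nijssen et al. [11] used unavoidable instances to strengthen bounds for correlation measures. We take the idea of unavoidable instances from these works and apply it also to the differences. Batal and Hauskrecht [1] pruned a levelwise generalization-aware search using the covered positives.

The closest work is [9], whose Theorems 1–3 are recalled below. To our knowledge they are the strongest published difference-based estimates for the families $r^a$, and no tight estimate for these families has been given.

## 4 Tight Estimates for Generalization-Aware Subgroup Mining

We first recall the previous estimates. Then we construct a best specialization and derive the tight estimates for binary and for numeric targets.

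### 4.1 Previous Optimistic Estimates

For $a>0$, let $F_a(p,\nu)$ be the maximum of $k^a\nu/(k+\nu)$ over real $k\in(0,p]$, and let $F_0(p,\nu)=\nu/(1+\nu)$. For $1\le k\le p$ and $\nu\ge1$ we have

$$\frac{k^a\nu}{k+\nu}\le F_a(p,\nu)\le\min(p,\nu)^a, \tag{2}$$

where the second inequality uses $k^a\nu^{1-a}\le k+\nu$. Let $P\ne\emptyset$. For binary targets and $p_P\ge1$, Theorems 1 and 2 of [9] together give

$$oe_{old}(P)=\min\big\{p_P^a(1-M_P),\ F_a(p_P,n_\Delta)\big\}.$$

For numeric targets we combine Theorem 3 of [9] with estimation by ordering [10], in which we replace the population mean by $M_P$:

$$oe_{old}(P)=\min\Big\{\max_k k^a\big(\tfrac{s_k}{k}-M_P\big)_+,\ \min_{x\in P}F_a(i_P,|\Delta_x|)\,\big(\mathrm{max}_P-\mathrm{min}_x\big)_+\Big\}.$$

Here $s_k$ is the sum of the $k$ highest values in $sg(P)$, $\mathrm{max}_P=s_1$, and $\mathrm{min}_x$ is the lowest value in $\Delta_x$. An empty $\Delta_x$ gives the bound $0$. The theorems in [9] allow any pair $P''\subset P'\subseteq P$, but by (1) no pair is better than the best direct generalization. These estimates are local, so $oe^*\le oe_{old}$.

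### 4.2 Constructing a Best Specialization

Let $P\wedge X$ denote $P$ extended by one new selector with cover $X$.

**Lemma 1.** *If $S$ is a $U$-extension of $P$ and $X$ is the intersection of the covers of the added selectors, then $X\supseteq U$ and $r(S)\le r(P\wedge X)$.*

*Proof.* Both patterns have the same cover. A generalization of $P\wedge X$ is either some $H\subseteq P$, which also generalizes $S$, or $H\wedge X$ with $H\subset P$, which has the same cover as $H\cup(S\setminus P)\subset S$. So the subtracted maximum is at least as large for $S$. □

If $Q=X\cap sg(P)$ is non-empty, then $r(P\wedge X)=w(|Q|)\,(\mu(Q)-g(X))$ with

$$g(X)=\max\Big\{M_P,\ \max_{H\subset P}\mu\big(Q\cup(X\cap\Delta_H)\big)\Big\}.$$

A good selector must therefore keep the means of many overlapping sets low at once. We linearize these means, as is usual in fractional programming [5]. If $Q$ has $k$ instances with target sum $s$ and $Y\subseteq\Delta_H$, then

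$$\mu(Q\cup Y)\le t\iff s\le kt+\sum_{i\in Y}(t-tc(i)). \tag{3}$$

Among the sets $Y$ with $\Delta_H\cap U\subseteq Y\subseteq\Delta_H$, the last sum is maximized by $Y=\Delta_H\cap(U\cup\{i:tc(i)<t\})$. Its maximum is the *deficit*

$$D_H(t)=\sum_{i\in\Delta_H\cap U}(t-tc(i))+\sum_{i\in\Delta_H\setminus U}(t-tc(i))_+ .$$

This function is continuous and non-decreasing. Thus the equation

$$kt+D_H(t)=s \tag{4}$$

has a unique solution $t=\theta_H(k,s)$. By (3), this solution is the lowest mean $\mu(Q\cup Y)$ over these sets $Y$. We put

$$\theta(k,s)=\max\Big\{M_P,\ \max_{H\subset P}\theta_H(k,s)\Big\}.$$

The next lemma shows that a single selector reaches this level for all generalizations simultaneously.

**Lemma 2.** *Let $U\cap sg(P)\subseteq Q\subseteq sg(P)$, where $Q$ has $k\ge1$ instances and target sum $s$. The minimum of $g(X)$ over all $X\supseteq U$ with $X\cap sg(P)=Q$ is $\theta=\theta(k,s)$. It is attained by*

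$$X^*=Q\cup U\cup\{i\notin sg(P):tc(i)<\theta\}.$$

*Proof.* For every such $X$ and every $H\subset P$, the set $X\cap\Delta_H$ contains $\Delta_H\cap U$. So $\mu(Q\cup(X\cap\Delta_H))\ge\theta_H(k,s)$, and hence $g(X)\ge\theta$.

The set $X^*$ contains $U$ and satisfies $X^*\cap sg(P)=Q$. For every $H\subset P$, the sum of $\theta-tc(i)$ over $X^*\cap\Delta_H$ equals $D_H(\theta)$. Since $\theta\ge\theta_H(k,s)$, we have $k\theta+D_H(\theta)\ge s$. By (3), $\mu(Q\cup(X^*\cap\Delta_H))\le\theta$. Together with $M_P\le\theta$, this gives $g(X^*)\le\theta$. □

Choosing higher values for $Q$ also raises the means of the generalizations. It nevertheless never reduces the advantage.

**Lemma 3.** *For fixed $k$, the function $s/k-\theta(k,s)$ is non-decreasing in $s$.*

*Proof.* By (4), $\theta_H(k,s)$ increases with $s$, and $s/k-\theta_H(k,s)=D_H(\theta_H(k,s))/k$. This is non-decreasing in $s$, and so is $s/k-M_P$. The function in question is the minimum of these functions. □

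### 4.3 Tight Estimates for Binary Targets

For binary targets and $U=\emptyset$ the optimum has a closed form, even if the number of added selectors is prescribed.

**Theorem 1.** *Let the target be binary, $a\in[0,1]$, $p_P\ge1$ and $j\ge1$. Put $\nu=\min(n_\Delta,\lfloor n_P/j\rfloor)$. The highest quality $r^a$ that can be reached by adding exactly $j$ new selectors with arbitrary covers to $P$ is*

$$\max_{k\in\{1,\dots,p_P\}}\varphi(k),\qquad \varphi(k)=k^a\cdot\min\Big\{1-M_P,\ \frac{\nu}{k+\nu}\Big\}.$$

*For $j=1$ this value is $oe^*(P)$. With $c=\max(a,M_P)$, the maximum is attained at the floor or the ceiling of*

$$\hat k=\max\Big\{1,\ \min\Big(p_P,\frac{c\,\nu}{1-c}\Big)\Big\},$$

*where the fraction is read as $\infty$ for $c=1$.*

*Proof.* We first show the upper bound, following the computations in [9]. Let $S$ add $j$ selectors and cover $k$ positives and $n$ negatives. We may assume $k\ge1$, since otherwise $r^a(S)\le0$. Then

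$$r^a(S)\le k(k+n)^{a-1}-M_P(k+n)^a\le k^a(1-M_P).$$

The sets $sg(S\setminus\{x\})\setminus sg(S)$, $x\in S$, are disjoint. For $x\in P$ such a set lies in $\Delta_x$, and for the $j$ new selectors it lies in $sg(P)$. Hence one of them contains at most $\nu$ negatives. The corresponding generalization has a target share of at least $k/(k+n+\nu)$, so

$$r^a(S)\le(k+n)^a\Big(\frac{k}{k+n}-\frac{k}{k+n+\nu}\Big)=\frac{k\nu}{(k+n)^{1-a}(k+n+\nu)}\le\frac{k^a\nu}{k+\nu}.$$

Both bounds hold for the same $k$, so $r^a(S)\le\varphi(k)$.

To reach $\varphi(k)$, choose a set $Q$ of $k$ positives in $sg(P)$. Partition the negatives of $sg(P)$ into sets $Z_1,\dots,Z_j$ with at least $\lfloor n_P/j\rfloor$ elements each. Let the $l$-th new selector cover $Q$ and all negatives of $I\setminus Z_l$. The resulting pattern covers exactly $Q$.

A generalization without new selectors has a target share of at most $M_P$. Any other generalization covers exactly $k$ positives. It covers $Z_l$ if it omits the $l$-th new selector, and it covers the negatives of $\Delta_x$ if it omits $x\in P$. Its target share is therefore at most $k/(k+\nu)$. Thus the quality is at least $\varphi(k)$. Since $\nu$ does not increase with $j$, the case $j=1$ gives $oe^*(P)$.

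It remains to locate the maximum. If $\nu=0$ or $M_P=1$, then $\varphi=0$. Otherwise $\varphi(k)=k^a(1-M_P)$ for $k\le\nu M_P/(1-M_P)$, and $\varphi(k)=k^a\nu/(k+\nu)$ beyond this point. The derivative of the latter function has the sign of $a\nu-(1-a)k$. So $\varphi$ is non-decreasing up to $c\nu/(1-c)$ and non-increasing afterwards. □

For $j=1$ and $P\neq\emptyset$ we may use $\nu=n_\Delta$, because $M_P\ge\mu_P$ implies $n_P/(k+n_P)\ge1-M_P$. For $a\in\{0,1\}$, the theorem then shows that $oe_{old}$ is already tight among local estimates. In these two binary cases a lower estimate needs more information, such as the set $U$.

For $0<a<1$ and $M_P<1$, the maximum of $\varphi$ over all real $k>0$ is $\nu^ac^a(1-c)^{1-a}$. The corresponding value in Theorem 2 of [9] has $a$ in place of $c$. The new value tends to zero as $M_P$ approaches $1$. It is also at most $(n_P/j)^a$, which limits the useful search depth below $P$.

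### 4.4 Tight Estimates for Numeric Targets

We now state the main result, which includes binary targets as a special case.

**Theorem 2.** *Let the target be real-valued, $w\ge0$, $U\subseteq I$ and $u=|U\cap sg(P)|$. For $\max(1,u)\le k\le i_P$, let $Q_k$ consist of $U\cap sg(P)$ and the $k-u$ instances of $sg(P)\setminus U$ with the highest target values. Let $s_k$ be its target sum. Then*

$$oe^*_U(P)=\max_k\ w(k)\cdot\Big(\frac{s_k}{k}-\theta(k,s_k)\Big)_+ .$$

*If $U\subseteq sg(P)$, and in particular if $U=\emptyset$, only the direct generalizations of $P$ are needed in $\theta$.*

*Proof.* By Lemma 1 it suffices to consider patterns $P\wedge X$ with $X\supseteq U$. An empty set $Q=X\cap sg(P)$ gives quality $0$. For a non-empty $Q$ with size $k$ and sum $s$, Lemma 2 shows that the best choice of $X$ has quality exactly $w(k)(s/k-\theta(k,s))$. Among the admissible sets of size $k$, the set $Q_k$ has the largest sum, so it is optimal by Lemma 3. This proves the formula.

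If $U\subseteq sg(P)$, all summands of $D_H$ are non-negative. For $x\in P\setminus H$, (1) gives $\Delta_x\subseteq\Delta_H$. Hence $D_x\le D_H$ and $\theta_x\ge\theta_H$. □

For $a=1$ the maximization over $k$ can be removed. Let $E(t)=\sum_{i\in sg(P)}(tc(i)-t)_+$. The classical estimate for the impact measure is $E(\mu_\emptyset)$ [13]. The tight estimate evaluates the same function at a different point.

**Corollary 1.** *Let $a=1$ and $U=\emptyset$. For $x\in P$, let $t_x$ be the smallest solution of $E(t)=D_x(t)$, and let $t^*=\max\{M_P,\max_x t_x\}$. Then $oe^*(P)=E(t^*)$.*

*Proof.* The function $E-D_x$ is continuous and non-increasing. It is positive for small $t$ and non-positive for large $t$, so $t_x$ exists.

Fix $k$ and put $\theta=\theta(k,s_k)$. If $\theta\ge t^*$, then $s_k-k\theta\le E(\theta)\le E(t^*)$. Otherwise $t^*=t_x$ for some $x$, because $\theta\ge M_P$. With $\theta_x=\theta_x(k,s_k)\le\theta<t_x$ we get

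$$s_k-k\theta\le s_k-k\theta_x=D_x(\theta_x)\le D_x(t_x)=E(t^*).$$

Conversely, assume $E(t^*)>0$ and let $k$ be the number of values in $sg(P)$ above $t^*$. Then $s_k-kt^*=E(t^*)\le D_x(t^*)$ for all $x$. So $\theta(k,s_k)\le t^*$, and this $k$ reaches $E(t^*)$. □

As an example, let $P=\{x\}$ cover the values $10,10,10,0,0,0$, and let $\Delta_x$ contain $0,9,9,9$. For $a=1$, Theorem 3 of [9] gives $24$, and estimation by ordering gives $12.9$. The equation $3(10-t)=t$ yields $t^*=7.5$ and $oe^*(P)=7.5$. This quality is reached by a selector that covers the three tens and the zero in $\Delta_x$.

In contrast to Theorem 1, we cannot expect an efficient exact formula for a prescribed number of added selectors.

**Proposition 1.** *For integer targets, $a=1$ and $P=\emptyset$, it is NP-hard to decide whether exactly two new selectors with arbitrary covers can reach a given quality.*

*Proof.* We reduce from Partition [6]. Given positive integers $b_1,\dots,b_m$ with sum $2h$, create instances with the values $h,-b_1,\dots,-b_m$. If there are two halves of sum $h$, let each selector cover the first instance and one half. Both selectors have mean $0$ and the population mean is negative, so the quality is $h$.

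Conversely, let $\{x_1,x_2\}$ have cover $Q$ and quality $\sum_{i\in Q}(tc(i)-t)\ge h$, where $t$ is the highest mean of a generalization. This forces $t\le0$. The sets $Y_l=sg(x_l)\setminus Q$ are disjoint, and (3) gives $h\le\sum_{i\in Y_l}(t-tc(i))\le-\sum_{i\in Y_l}tc(i)$. So each of them contains numbers $b_i$ with sum at least $h$, which yields a partition. □

## 5 Algorithm

The estimate of Theorem 1 needs constant time, given $p_P$, $n_P$, $n_\Delta$ and $M_P$. A levelwise search maintains these statistics [1,9]. Theorem 2 needs one sweep per generalization. We count arithmetic operations and evaluations of $w$ at unit cost.

**Theorem 3.** *Assume that the instances are sorted by target value, and that $M_P$, $U$ and the covers of $P$ and its generalizations are available. Then $oe^*_U(P)$ can be computed in $O((|P|+1)N)$ time if $U\subseteq sg(P)$, and in $O(2^{|P|}N)$ time in general.*

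*Proof.* One scan gives all sums $s_k$. By Theorem 2 it suffices to compute all values $t_k=\theta_H(k,s_k)$ in $O(N)$ time for a fixed $H$.

A further scan gives the size $u_H$ and the sum $\sigma_H$ of $\Delta_H\cap U$, the values $b_1\le\dots\le b_e$ in $\Delta_H\setminus U$, and their prefix sums $\beta_l$. The number $t_k$ is the root of the increasing function $G_k(t)=kt+D_H(t)-s_k$. If $l_k$ counts the values $b_l<t_k$, then

$$t_k=\frac{s_k+\sigma_H+\beta_{l_k}}{k+u_H+l_k}.$$

The condition $b_l<t_k$ is equivalent to $G_k(b_l)=(k+u_H+l)b_l-(s_k+\sigma_H+\beta_l)<0$, which can be tested in constant time. So we can find $l_k$ by moving a pointer from $l_{k-1}$, starting at $0$.

To bound the total movement, note that the added values $v_{k+1}=s_{k+1}-s_k$ are non-increasing. We have $G_{k+1}(t_k)=t_k-v_{k+1}$, while $G_{k+1}(v_{k+1})=G_k(v_{k+1})$ has the sign of $v_{k+1}-t_k$. Thus $t_{k+1}$ lies between $t_k$ and $v_{k+1}$. As long as $v_{k+1}>t_k$, the sequence $t_k$ does not decrease. Once $v_{k+1}\le t_k$, we get $v_{k+2}\le v_{k+1}\le t_{k+1}\le t_k$, and by induction the sequence never increases again. The pointer therefore moves at most $2e$ steps. □

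For general $U$, restricting $\theta$ to the direct generalizations still gives a valid estimate in $O((|P|+1)N)$ time. It lies between $oe^*_U$ and $oe^*$.

We use the estimates in an apriori-style search for the best $K$ patterns, as in [9]. The search starts with all single selectors and evaluates a longer pattern if all its direct generalizations were retained. After each level, the *threshold* is the $K$-th highest positive quality found so far, or $0$ if there is none. A pattern is discarded if its estimate is $0$ or below the threshold. For $U$ we may take the set $U_P$ of instances covered by all selectors in $\Sigma\setminus P$. This set can be empty, for example if two of these selectors exclude each other.

**Corollary 2.** *On every dataset, this search evaluates with $oe^*$ a subset of the patterns that it evaluates with any other local estimate. The same holds for $oe^*_{U_P}$ among the $U_P$-local estimates.*

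*Proof.* The quality of a skipped pattern is non-positive or below an earlier threshold, and thresholds never decrease. So the threshold after each level is the same as without pruning. Since the tight estimate is the smallest one, the claim follows by induction over the levels. □

## 6 Evaluation

Our evaluation is analytical, and we make no claim about runtimes on benchmark data. In the first part we determine how far the previous estimates can be from the tight one.

**Theorem 4.** *Let $P\neq\emptyset$.*

1. *For binary targets, $0<a<1$ and $p_P\ge1$, we have $oe_{old}(P)\le3N^{a(1-a)}\,oe^*(P)$. There are arbitrarily large datasets with a pattern for which $oe_{old}/oe^*\ge N^{a(1-a)}/24$.*
2. *For numeric targets and $0\le a\le1$, we have $oe_{old}(P)\le2N^a\,oe^*(P)$. There are arbitrarily large datasets with a pattern for which $oe_{old}/oe^*\ge N^a/24$.*

*Proof.* (1) Put $p=p_P$, $\nu=n_\Delta$ and $\varepsilon=1-M_P$. We may assume $\nu\ge1$ and $\varepsilon>0$, since otherwise $oe_{old}=0$. If $p\le\nu/\varepsilon$, then $k=p$ in Theorem 1 gives $oe^*\ge p^a\varepsilon/2\ge oe_{old}/2$. Otherwise $k=\lceil\nu/\varepsilon\rceil$ is at most $p$ and at most $2\nu/\varepsilon$, and it gives $oe^*\ge\nu^a\varepsilon^{1-a}/3$. By (2),

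$$oe_{old}\le(p^a\varepsilon)^{1-a}(\nu^a)^a\le N^{a(1-a)}\nu^a\varepsilon^{1-a},$$

which proves the upper bound.

For the lower bound, let the dataset $A_m$ have $p=\lceil m^{1/(1-a)}\rceil$ positives and $2m$ negatives. Then $m\le p^{1-a}\le2m$ and $N\le3p$. For $l=1,\dots,m$, let $x_l$ cover everything except the $l$-th negative. Each non-empty $P\subseteq\{x_1,\dots,x_m\}$ has $n_\Delta=1$ and

$$\frac{m}{2p}\le1-M_P\le\varepsilon_0:=\frac{2m}{p+2m}\le2p^{-a}.$$

Using (2) and $\min(\varepsilon_0,1/k)\le\varepsilon_0^{1-a}k^{-a}$, we obtain

$$oe_{old}(P)\ge\tfrac14,\qquad oe^*(P)\le\varepsilon_0^{1-a}\le2p^{-a(1-a)}. \tag{5}$$

The ratio is at least $p^{a(1-a)}/8\ge N^{a(1-a)}/24$.

(2) We may assume that no $\Delta_x$ is empty. Let $\delta$ be the minimum of $\mathrm{max}_P-M_P$ and all $\mathrm{max}_P-\mathrm{min}_x$. Then $oe_{old}\le N^a\delta_+$ by (2). Since $\theta_x(1,s_1)\le(\mathrm{max}_P+\mathrm{min}_x)/2$, the choice $k=1$ in Theorem 2 gives $oe^*\ge\delta_+/2$.

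For the lower bound, let $P=\{x\}$ cover $L\ge2$ ones and $L$ zeros. Let $\Delta_x$ contain one zero and $L$ copies of $1-1/L$. Then $N=3L+1$ and $M_P\le2/3$, and $k=L$ shows $oe_{old}\ge L^a/3$. For every $k$ we have $\theta_x=\theta_x(k,s_k)\le1$, and hence

$$k^a(s_k/k-\theta_x)=k^{a-1}D_x(\theta_x)\le D_x(1)=2.$$

The ratio is at least $L^a/6\ge N^a/24$. □

In the second part we show that the improvement can decide between linearly and exponentially many evaluations.

**Theorem 5.** *Consider the search of Section 5 with $K=1$, a binary target and no depth limit.*

1. *For $0<a<1$ and all sufficiently large $m$, there is a dataset with $m+1$ selectors and $O(m^{1/(1-a)})$ instances on which the search evaluates $m+1$ patterns with $oe^*$ and at least $2^m-1$ patterns with $oe_{old}$.*
2. *For every $m\ge1$ there is a dataset with $m+1$ selectors and $24m$ instances on which, for every $a\in[0,1]$, the search evaluates $m+1$ patterns with $oe^*_{U_P}$. It evaluates at least $2^m-1$ patterns with every $(U_P\cap sg(P))$-local estimate, and in particular with $oe_{old}$.*

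*Proof.* (1) Add to $A_m$ a selector $z$ that covers $\kappa$ positives and nothing else. Its quality is $\kappa^a\varepsilon_0$. This equals $\varepsilon_0$ for $\kappa=1$, grows in steps of at most $\varepsilon_0$, and is at least $1/4$ for $\kappa=p$. For large $m$ we have $\varepsilon_0<1/8$, so we can choose $\kappa$ with $1/8\le r^a(z)<1/4$.

Both $r^a(x_l)\le(N-1)^{a-1}$ and $oe^*(\{x_l\})$ tend to $0$, the latter by (5). For large $m$, every pattern that contains some $x_l$ thus has quality below $1/8$, and the threshold is $r^a(z)$ from the first level on. With $oe^*$ all $x_l$ are discarded and the search ends. With $oe_{old}$, (5) shows that all non-empty subsets of $\{x_1,\dots,x_m\}$ are retained.

(2) Take a core $C$ with $10m$ positives and $10m$ negatives, and blocks $B_1,\dots,B_m$ with two positives and two negatives each. Let $x_l$ cover everything except $B_l$. Let $z$ cover everything except one negative $o\in C$. Every $P\subseteq\{x_1,\dots,x_m\}$ has target share $1/2$, so $r^a(x_l)=0$ and $r^a(z)=(N-1)^{a-1}/2$.

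For $P=\{x_l\}$ we have $U_P=(C\setminus\{o\})\cup B_l$. Let $X\supseteq U_P$ and $Q=X\setminus B_l$. Then $k=|Q|\ge19m$. The positives in $Q$ outnumber the negatives by less than $2m$, so $\mu(Q)-1/2<m/k$. The generalization consisting of the new selector alone covers $Q\cup B_l$. Hence

$$r^a(P\wedge X)\le k^a\,\frac{4\,(\mu(Q)-1/2)}{k+4}<\frac{4m}{k}\,k^{a-1}\le\frac4{19}\cdot\frac{24}{19}\,N^{a-1}<r^a(z).$$

By Lemma 1, the threshold is $r^a(z)$ from the first level on, and $oe^*_{U_P}$ discards all $x_l$.

Now let $\emptyset\ne P\subset\{x_1,\dots,x_m\}$ and $x_l\notin P$. Then $U_P\cap sg(P)=C\setminus\{o\}$. Let $X$ consist of $sg(P)$ without the two negatives of $B_l$, together with all negatives outside $sg(P)$. This set contains $C$. The pattern $P\wedge X$ covers $k=i_P-2$ instances and has target share $1/2+1/k$. Each $\Delta_H$ adds at least two negatives and no positive to this cover, so $g(X)=1/2$. The quality is $k^{a-1}>r^a(z)$. Every $(U_P\cap sg(P))$-local estimate must therefore retain $P$, and all non-empty subsets of $\{x_1,\dots,x_m\}$ are evaluated. □

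In the last part we ask whether a few well-chosen differences would suffice. For $a=1$ and $U=\emptyset$, Corollary 1 shows that one is enough. For intermediate values of $a$, all of them can be necessary.

**Proposition 2.** *Let $0<a<1$, $m\ge2$, $R>0$ and $U=\emptyset$. There is a numeric dataset with a pattern $P$ of $m$ selectors for which omitting any one of the $m$ direct generalizations from $\theta$ raises the bound of Theorem 2 by a factor greater than $R$.*

*Proof.* Let $L\ge2$ be an integer. Let $P=\{x_1,\dots,x_m\}$ cover $L^m$ zeros and one instance with value $-N$. For each $l\in\{1,\dots,m\}\setminus\{j\}$, let $\Delta_{x_j}$ contain $L^l$ instances with value $-L^{-al}$. There are no other instances, and $M_P\le-1$.

The choice $k=L^m+1$ contributes $0$, since the mean of $sg(P)$ is below all values in the differences. For $k\le L^m$ we have $s_k=0$. Choose $j$ with $L^{j-1/2}\le k\le L^{j+1/2}$, or $j=1$ if $k<L^{1/2}$. Treating the groups $l<j$ and $l>j$ separately gives

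$$-k^a\theta_{x_j}(k,0)=k^a\max_{Y\subseteq\Delta_{x_j}}\frac{\sum_{i\in Y}|tc(i)|}{k+|Y|}\le k^{a-1}\sum_{l<j}L^{l(1-a)}+k^aL^{-a(j+1)}\le mL^{-(1-a)/2}+L^{-a/2}.$$

So $oe^*(P)$, which is positive, tends to $0$ as $L$ grows.

If $x_j$ is omitted, take $k=L^j$. Each remaining difference contains $L^j$ instances with value $-L^{-aj}$. The maximum of $M_P$ and the remaining $\theta_x(k,0)$ is then at most $-L^{-aj}/2$, so the bound is at least $1/2$. □

## 7 Conclusions

We determined the smallest optimistic estimate for mean-based generalization-aware measures that can be computed from the target values, the selectors of the current pattern and a set of unavoidable instances. The underlying observation is that one selector is optimal for all generalizations simultaneously. Without unavoidable instances, the estimate takes one sweep over the sorted data per selector, and it has a closed form for binary targets and the weights $k^a$. It can be polynomially smaller than the previous estimates, except for binary targets with $a\in\{0,1\}$, where those turn out to be tight. With unavoidable instances, an exponential saving is possible for every $a\in[0,1]$.

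Future work should measure on real data when the stronger pruning outweighs the cost of the sweeps. Tight estimates for generalization-aware measures based on the median or on AUC are another open direction.
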